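# Sparse FFT for Short Frequency Support with an Optimal Number of Equispaced Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a $2\pi$-periodic function of bandwidth $N$ whose nonzero Fourier coefficients lie in an unknown interval of known length $B$. An algorithm of Bittens recovers $f$ from $\mathcal O\big(B\frac{\log^2(N/B)}{\log\log(N/B)}\big)$ samples on fixed equispaced grids through the origin. We keep this sampling model and replace the product by a sum. Put $\Lambda=\frac{\log^2N}{2\log\log N}$. For exact data, an explicit deterministic algorithm needs $\mathcal O(B+\Lambda)$ samples and $\mathcal O(B\log B+\Lambda)$ operations, and a second one needs $(2+\varepsilon)B+\mathcal O_\varepsilon(\Lambda)$ samples. The order $B+\Lambda$ is optimal for such grids, and we find the leading constant when $N\ge2B$ and $B/\Lambda$ tends to $0$ or $\infty$.

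For noisy data, let $N\ge3B$ and $K\ge(B\log N)^{C_0}$ with an absolute constant $C_0$. Then $\Theta\big(B+\Lambda+\frac{B\log N}{\log(2B)\log K}\big)$ grid samples are necessary and sufficient for an $\ell^2$ error of at most $K$ times the largest sample error. The first algorithm attains this bound after a precomputation that is polynomial in $B\log N$.

**Keywords.** deterministic sparse FFT, short support, Chinese Remainder Theorem, cyclotomic polynomials, sampling lower bounds

**AMS Subject Classification.** 65T50, 42A16, 94A20, 11C08

## 1 Introduction

A sparse FFT computes the Fourier coefficients of a function with few active frequencies without sampling it at its full bandwidth $N$. For $B$ arbitrary frequencies there are randomized methods with runtime $\mathcal O(B\log N)$ [10], and deterministic methods based on the Chinese Remainder Theorem (CRT) with runtime $B^2\log^{\mathcal O(1)}N$ [11].

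For frequencies in one interval of length $B$, Bittens [2, Theorem 3.5] reduced the cost of the CRT approach to

$$\mathcal O\Big(B\,\frac{\log^2(N/B)}{\log\log(N/B)}\Big)\ \text{samples}\qquad\text{and}\qquad\mathcal O\Big(B\log B\,\frac{\log^2(N/B)}{\log\log(N/B)}\Big)\ \text{operations}.$$

The data are vectors $(f(2\pi j/M))_{j=0}^{M-1}$ for several lengths $M$ that are fixed in advance. In signal processing this model is called synchronous multirate sampling [8]. A variant sketched in [2, §5] would use $\mathcal O(B\log N/\log B)$ samples for $B\ge\log N$. Bittens, Zhang and Iwen [3] treat $n$ intervals, with error guarantees, using $Bn^2\log^{\mathcal O(1)}N$ samples. All these bounds multiply $B$ by a factor that grows with $N$.

Smaller counts are known in other models. For $N$ a power of two, Plonka and Wannenwetsch [18] need $\mathcal O(B)$ exact samples and $\mathcal O(B\log B)$ operations, and they give a stabilized version with runtime $\mathcal O(B\log N)$. Both versions choose samples adaptively, as does the randomized algorithm in [7]. If shifted grids are allowed, the phase quotient technique of [13] recovers $f$ from $2B$ exact samples, namely two grids of length $B$ displaced by $2\pi/N$. On these points $e^{i\omega x}$ and $e^{i(\omega+B)x}$ differ by at most $2\pi B/N$, so this scheme requires a signal-to-noise ratio of order at least $N/B$.

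We determine the sampling complexity in the nonadaptive grid model of [2]. With $\Lambda=\log^2N/(2\log\log N)$, our results are the following.

1. For exact data, $\mathcal O(B+\Lambda)$ samples and $\mathcal O(B\log B+\Lambda)$ operations suffice (Theorem 3.2). Both products above thus become sums.
2. For exact data, an explicit set of $(2+\varepsilon)B+\mathcal O_\varepsilon(\Lambda)$ samples suffices, with almost the same runtime (Theorem 3.4). The least possible number of grid samples is $\Theta(B+\Lambda)$. For $N\ge 2B$ it is asymptotic to $2B$ if $B/\Lambda\to\infty$, and to $\Lambda$ if $B/\Lambda\to0$ (Theorem 3.5). In the first case even arbitrary fixed points cannot do better.
3. For $N\ge3B$, we find the optimal order of the number of grid samples for every noise amplification $K\ge(B\log N)^{C_0}$ (Theorem 4.3). In particular, $\mathcal O(B+\Lambda)$ samples allow $K=(B\log N)^{C_0}N^{1/\log(2B)}$. If $B\to\infty$ and $B=N^{o(1)}$, this is $N^{o(1)}$, compared with $N^{1-o(1)}$ for the two shifted grids.

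In [2], every small prime is paired with a grid of length about $B$. We sample the prime grids on their own. The function may then vanish on all nontrivial points of such a grid, but it has fewer than $B$ zeros, so the loss is additive.

Notation and tools are collected in §2. Exact data are treated in §3 and noisy data in §4.

## 2 Preliminaries and Technical Background

### 2.1 Notation

Throughout, $N\ge16$, $1\le B\le N$, and logarithms are natural. Let $\Gamma=\{-\lceil N/2\rceil+1,\dots,\lfloor N/2\rfloor\}$ and $\omega_-=\min\Gamma$. We substitute $z=e^{ix}$ and denote by $\mathcal F$ the set of functions

$$f(z)=\sum_{\omega\in I}c_\omega z^\omega,\qquad c_\omega\in\mathbb C,$$

where $I\subset\Gamma$ is any interval of $B$ integers. Coefficients may vanish. By $\|\cdot\|$ we mean the Euclidean norm of a vector, or of the coefficients of a Laurent polynomial. A nonzero $f\in\mathcal F$ has at most $B-1$ zeros on the unit circle.

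The *grid* $\mu_M$ is the group of $M$-th roots of unity, and $\mu_M^*=\mu_M\setminus\{1\}$. A *grid set* $Z$ is a finite union of grids, and sampling on it costs $|Z|$ samples. The DFT of the samples on $\mu_M$ gives

$$\frac1M\sum_{\zeta\in\mu_M}f(\zeta)\zeta^{-\nu}=\sum_{\omega\equiv\nu\ (\mathrm{mod}\ M)}c_\omega. \tag{1}$$

For a Laurent polynomial $F$, the sum of the terms with exponent congruent to $\beta$ modulo $S$ is

$$F^{[\beta,S]}(z)=\frac1S\sum_{\xi\in\mu_S}\xi^{-\beta}F(\xi z). \tag{2}$$

We count exact arithmetic operations and comparisons, including operations on integers of $\mathcal O(\log N)$ bits. Roots of unity are available, as usual for the FFT. Constants are absolute unless a subscript indicates otherwise.

### 2.2 Classical Results

We use the following facts. Here $t_1<t_2<\cdots$ are the primes.

**(F1)** A DFT of any length $M$ takes $\mathcal O(M\log 2M)$ operations [4]. A polynomial of degree less than $n$ can be evaluated at $k$ points in $\mathcal O(n\log2n+k\log^22k)$ operations, by fast division and multipoint evaluation [9, ch. 9, 10].

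**(F2)** By the prime number theorem, $\log(t_1\cdots t_l)\sim l\log l$ and $\sum_{i\le l}(t_i-1)\sim\frac12l^2\log l$. For some $c>0$ and all $Y\ge2$, the interval $(Y,2Y]$ contains at least $cY/\log Y$ primes.

**(F3)** Pairwise coprime positive integers with sum at most $n$ have product at most $\exp\big((1+o(1))\sqrt{n\log n}\big)$ (Landau [12]).

**(F4)** If $v(n)$ counts the ordered pairs of primes with sum $n$, then $\sum_{n\le X}v(n)^2=\mathcal O(X^3/\log^4X)$ (Shnirelman; see [16, ch. 7]).

### 2.3 Zeros of Prime Order

The next lemma uses the comparison of a polynomial at $w$ and $w^2$ known from Bradford and Davenport [5] and Beukers and Smyth [1].

**Lemma 2.1.** *Let $P,Q\in\mathbb Q[w]$ have degree at most $n$, let $e\ge0$ be an integer, and let $F=w^eP-Q\ne0$. The odd primes $t$ for which $F$ has a zero in $\mu_t^*$ can be split into sets $T_1$ and $T_2$ with*

$$\sum_{t\in T_1}(t-1)\le4n,\qquad\prod_{t\in T_2}t\le\max(1,\deg F).$$

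*Proof.* For such a prime, $F$ vanishes on all of $\mu_t^*$, since cyclotomic polynomials are irreducible. If $P=0$ or $Q=0$, we put all primes into $T_1$. Otherwise consider

$$G(w)=Q(w)^2P(w^2)-P(w)^2Q(w^2),\qquad\deg G\le4n.$$

If $\zeta\in\mu_t^*$, then $\zeta^2\in\mu_t^*$. Hence $Q(\zeta)=\zeta^eP(\zeta)$ and $Q(\zeta^2)=\zeta^{2e}P(\zeta^2)$, so $G(\zeta)=0$. If $G\ne0$, we can again put all primes into $T_1$.

If $G=0$, then $\rho=Q/P$ satisfies $\rho(w^2)=\rho(w)^2$. For $w_0\ne0$, the order of $\rho$ at $w_0^2$ is therefore twice its order at $w_0$. These orders are bounded, so they all vanish. It follows that $\rho=w^k$ for an integer $k$, and $F=(w^e-w^k)P$ with $0<|e-k|\le\deg F$. Put $t$ into $T_1$ if $P$ vanishes on $\mu_t^*$. Every remaining $t$ divides $e-k$. □

## 3 Recovery from Exact Data

### 3.1 An Algorithm with Separate Prime Grids

The algorithm first finds $f$ up to a factor $z^a$ and then determines $a$. Lines 1 and 2, and the use of a sample of large modulus, follow [18]. The CRT step follows [2, 11].

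---

**Algorithm 1**

**Input:** $B$, $N$, a set $\mathcal P$ of primes, and $r\le|\mathcal P|$ such that any $r$ primes of $\mathcal P$ have product at least $2N$. Data $y$ on $Z=\mu_{2B}\cup\bigcup_{t\in\mathcal P}\mu_t$.

1. Compute $g(\nu)=\frac1{2B}\sum_{\zeta\in\mu_{2B}}y(\zeta)\zeta^{-\nu}$ for all $\nu$ modulo $2B$.
2. Choose $\nu$ maximizing $\sum_{b=0}^{B-1}|g(\nu+b)|^2$, and set $P(z)=\sum_{b=0}^{B-1}g(\nu+b)z^b$.
3. For each $t\in\mathcal P$, choose $\zeta_t\in\mu_t^*$ maximizing $|y(\zeta_t)|$. Keep the $r$ primes with the largest maxima.
4. For each kept $t$, choose $a_t\in\{0,\dots,t-1\}$ minimizing $|y(\zeta_t)-\zeta_t^{a_t}P(\zeta_t)|$.
5. Combine the congruences $a\equiv a_t\pmod t$ by the CRT until the modulus is at least $2N$. Take the least solution $a\ge\omega_--B$.

**Output:** $\tilde f(z)=z^aP(z)$.

---

We allow noise in the analysis, so that it also applies in §4.

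**Lemma 3.1.** *Let $f\in\mathcal F$, $|y-f|\le\delta$ on $Z$, $T=\max\mathcal P$ and $0<\gamma\le1$. Suppose that at least $r$ primes $t\in\mathcal P$ satisfy*

$$\max_{\zeta\in\mu_t^*}|f(\zeta)|\ge\gamma\|f\|. \tag{3}$$

*Then $\|f-\tilde f\|\le11T\sqrt B\,\delta/\gamma$. If $\gamma\|f\|>5T\sqrt B\,\delta$, then $\|f-\tilde f\|\le2\delta$. The runtime is $\mathcal O\big(B\log2B+\sum_{t\in\mathcal P}t+r\log^22r\big)$.*

*Proof.* Write $g=g_0+e$, where $g_0$ is the vector (1) for $M=2B$. Then $\|g_0\|=\|f\|$, and Parseval's identity gives $\|e\|\le\delta$. Thus $\|f-\tilde f\|\le2\|f\|+\delta$, which settles the case $\gamma\|f\|\le5T\sqrt B\delta$. Assume from now on that $\gamma\|f\|>5T\sqrt B\delta$.

Let $W$ be the window of residues chosen in line 2, and let $\bar I$ be the set of residues of $I$. By the choice of $W$,

$$\|g|_{\bar I\setminus W}\|\le\|g|_{W\setminus\bar I}\|=\|e|_{W\setminus\bar I}\|,$$

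and therefore

$$\|g_0|_{\bar I\setminus W}\|\le\|e|_{\bar I\setminus W}\|+\|e|_{W\setminus\bar I}\|\le\sqrt2\,\delta.$$

In particular $\bar I$ meets $W$. The integers with residue in $W$ form intervals of length $B$ separated by gaps of length $B$. Hence $I$ meets exactly one of them, say $\{a^*,\dots,a^*+B-1\}$.

On this interval the coefficients of $f-z^{a^*}P$ are entries of $-e$. Its other nonzero coefficients are entries of $g_0|_{\bar I\setminus W}$. So $\|f-z^{a^*}P\|\le\sqrt3\delta$. This difference has at most $2B$ terms, and we obtain

$$|y(\zeta)-\zeta^{a^*}P(\zeta)|\le\delta+\sqrt{6B}\,\delta\le\eta:=4\sqrt B\,\delta\qquad(\zeta\in Z).$$

Every kept prime has $|y(\zeta_t)|\ge\gamma\|f\|-\delta>t\eta$, and thus $|P(\zeta_t)|>t\eta/2$. For $k\not\equiv a^*\pmod t$ we have $|\zeta_t^k-\zeta_t^{a^*}|\ge4/t$, so $|y(\zeta_t)-\zeta_t^kP(\zeta_t)|>\eta$. Consequently $a_t\equiv a^*\pmod t$. Since $\omega_--B<a^*<\omega_-+N$, line 5 returns $a^*$.

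Line 1 and the values $P(\zeta_t)$ are covered by (F1). Line 2 takes $\mathcal O(B)$ operations with a sliding sum. The searches, the sorting and the CRT take $\mathcal O(\sum_{t\in\mathcal P}t)$ operations. □

### 3.2 Runtime and Sample Bounds

Let $k$ and $r$ be the least integers with

$$\sum_{i\le k}(t_i-1)\ge B,\qquad t_1\cdots t_r\ge2N,$$

and put $\mathcal P=\{t_1,\dots,t_{k+r-1}\}$.

**Theorem 3.2.** *With this choice, Algorithm 1 recovers every $f\in\mathcal F$ from exact data. It uses $\mathcal O(B+\Lambda)$ samples and $\mathcal O(B\log2B+\Lambda)$ operations. If $B/\Lambda\to0$, the number of samples is at most $(1+o(1))\Lambda$.*

*Proof.* For $f=0$ the output is $0$, so let $f\ne0$. The sets $\mu_t^*$ are disjoint, and any $k$ of them contain at least $B$ points. Hence $f$ vanishes identically on at most $k-1$ of them. So (3) holds for $r$ primes and some $\gamma>0$, and Lemma 3.1 with $\delta=0$ gives $\tilde f=f$.

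By (F2), $k^2\log2k=\mathcal O(B)$ and $r\log r\sim\log N$, whence $\frac12r^2\log r\sim\Lambda$. Therefore

$$|Z|\le2B+\sum_{i<k+r}(t_i-1)=\mathcal O(B+k^2\log2k+r^2\log r)=\mathcal O(B+\Lambda).$$

If $B=o(\Lambda)$, then $k=o(r)$ and the sum is $(1+o(1))\Lambda$. The runtime follows from Lemma 3.1 and $r\log^22r=\mathcal O(\Lambda)$. Sieving for the primes fits within the same bound. □

For $N\ge16B$ we have $\Lambda=\mathcal O\big(B+\frac{\log^2(N/B)}{\log\log(N/B)}\big)$, as one sees by treating $B\le\sqrt N$ and $B>\sqrt N$ separately. So the two $\mathcal O$-bounds also hold with $N/B$ in place of $N$, which is the form used in [2].

**Example 3.1.** For $N=2^{20}$ and $B=1000$ we get $k=25$, $r=8$ and at most $3819$ sample points. The algorithm of [2] uses the lengths $1024\,t$ with $t\in\{1,3,5,7,11\}$, that is, $23552$ distinct points.

### 3.3 Reducing the Leading Constant

Algorithm 1 spends $2B$ samples on $P$ and at least $B$ more to outnumber the zeros of $f$. To approach $2B$ in total, the same samples must serve both purposes. We achieve this with stages of decreasing rotational symmetry.

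Fix $\varepsilon>0$ and a power of two $J\ge\max(16,15/\varepsilon)$. Put

$$R=J+11\le2J,\qquad A=J^2,\qquad Y=\lceil C_J\log N\rceil,\qquad r=\Big\lceil\frac{\log2N}{\log Y}\Big\rceil,$$

where $C_J\ge1$ is a large constant. Then $Yr=\mathcal O_\varepsilon(\Lambda)$. If $B<2J^2A^RYr$, Theorem 3.2 already gives $\mathcal O_\varepsilon(\Lambda)$ samples. We therefore assume the opposite inequality.

Let $\sigma$ be the largest power of two with $2\sigma A^RYr\le B/J^2$. Then

$$B/\sigma<4J^2A^RYr=\mathcal O_\varepsilon(\Lambda). \tag{4}$$

Set $s_j=\sigma A^{R-j}$ for $0\le j\le R$. Let $s$ be the least multiple of $s_0$ with $s\ge B+B/J$, so that $s\le B+2B/J$.

Start with $Z_0=\mu_s$. In stage $j=1,\dots,R$, take unused primes $t\in(Y,2Y]$ with $t\nmid s$ in increasing order, and add the grids $\mu_{s_jt}$. Stop as soon as the stage has added at least $B/J$ points. Call the resulting set $Z_j$, and put $n_j=|Z_j\setminus Z_{j-1}|$.

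The points added by a prime $t$ in stage $j$ are exactly those of $U_t=\mu_{s_jt}\setminus\mu_{s_j}$. Indeed, $\mu_{s_j}\subset\mu_s$, while every point of $U_t$ has order $t$ times a power of two. Hence

$$\sigma Y\le|U_t|=s_j(t-1)\le\frac{B}{J^2r},\qquad\frac BJ\le n_j\le\frac BJ+\frac B{J^2}. \tag{5}$$

The supply of primes is sufficient. By (4) and (5) we use at most $4B/(\sigma Y)<16J^2A^Rr$ of them, and fewer than $r$ primes above $Y$ divide $s<2N$. By (F2), the interval $(Y,2Y]$ contains $17J^2A^Rr$ primes once $C_J$ is large.

Each $Z_j$ is invariant under multiplication by $\mu_{s_j}$, and

$$2B+12B/J\le|Z_R|\le2B+15B/J. \tag{6}$$

The following proof tracks minimal degrees in the manner of shift-register synthesis [14]. The symmetry of each $Z_{j-1}$ ensures that almost none of the points added in stage $j$ is redundant.

**Lemma 3.3.** *Two functions in $\mathcal F$ that agree on $Z_R$ are equal.*

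*Proof.* Suppose not. Up to a monomial factor, their difference is a nonzero polynomial $z^dP-Q$ with $\deg P,\deg Q<B$ and $0\le d\le N$. If $d<B$, it has degree less than $2B$ and can be rewritten with $d=B$. So we may fix $d$ with $B\le d\le N$.

Call a nonzero pair $(P,Q)\in\mathbb Q[z]^2$ a *solution for $Z_j$* if $z^dP-Q$ vanishes on $Z_j$. Its degree is $\max(\deg P,\deg Q)$. Let $a_j$ be the least degree of a solution, and put $b_j=|Z_j|-a_j$.

Vanishing on a grid set means divisibility by a product of cyclotomic polynomials, which is a homogeneous linear condition over $\mathbb Q$. Our complex pair therefore yields a rational one, and $a_j\le a_R<B$ for all $j$. We claim that

$$b_j\le\max\{B+2B/J,\ b_{j-1}+5B/J^2\}\qquad(1\le j\le R). \tag{7}$$

*Step 1: a minimal solution with few new zeros.* Let $(P,Q)$ be a solution for $Z_{j-1}$ of degree $a_{j-1}$. Then $F=z^dP-Q\ne0$, because $\deg Q<d$. Put $S=s_{j-1}$. By (2), every part $F^{[\beta,S]}$ vanishes on $Z_{j-1}$. Replacing $F$ by a nonzero part only deletes terms from $P$ and $Q$. So we may assume that

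$$P=z^\alpha P_1(z^S),\qquad Q=z^\beta Q_1(z^S),\qquad F=z^\beta F_1(z^S),\qquad F_1=w^eP_1-Q_1.$$

Here $0\le\alpha,\beta<S$, and $e=(d+\alpha-\beta)/S$ is a nonnegative integer. Moreover $\deg P_1,\deg Q_1\le B/S$ and $\deg F_1<2N$.

Let $t$ be a prime of stage $j$. If $F$ has a zero $\zeta\in U_t$, then $\zeta^S\in\mu_t^*$ is a zero of $F_1$. Apply Lemma 2.1 to $F_1$. The set $T_2$ contains fewer than $r$ primes above $Y$. By (5), the number of zeros of $F$ in $Z_j\setminus Z_{j-1}$ is therefore at most

$$s_j\cdot\frac{4B}S+r\cdot\frac B{J^2r}=\frac{5B}{J^2}. \tag{8}$$

*Step 2: proof of (7).* Let $(P',Q')$ be a solution for $Z_j$ of degree $a_j$. The polynomial $PQ'-P'Q$ vanishes on $Z_{j-1}$. If it is nonzero, then $a_{j-1}+a_j\ge|Z_{j-1}|$, and so

$$b_j\le a_{j-1}+n_j\le B+2B/J.$$

Otherwise $(P,Q)=g\cdot(P_0,Q_0)$ and $(P',Q')=g'\cdot(P_0,Q_0)$, with a coprime pair $(P_0,Q_0)$ and $g,g'\in\mathbb Q[z]$. A nonzero remainder of $g'$ modulo $g$ would give a solution for $Z_{j-1}$ of degree less than $a_{j-1}$. Hence $(P',Q')=u\cdot(P,Q)$ for a nonzero polynomial $u$. This polynomial vanishes at every point of $Z_j$ where $F$ does not. By (8),

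$$a_j-a_{j-1}=\deg u\ge n_j-5B/J^2,$$

that is, $b_j\le b_{j-1}+5B/J^2$.

*Step 3: conclusion.* Since $b_0\le s\le B+2B/J$ and $R\le2J$, inequality (7) gives $b_R\le B+12B/J$. With (6) we obtain $a_R\ge B$, a contradiction. □

The decoder produces a short list of candidates and tests them on single residue classes of frequencies. Restrictions to residue classes are also used in [3].

---

**Algorithm 2**

**Input:** exact values of $f\in\mathcal F$ on $Z_R$.

1. Compute the vector $g$ given by (1) with $M=s$. If $g=0$, return $0$.
2. For every $\nu$ modulo $s$ such that $g(\nu)\ne0$ and the $s-B$ cyclically preceding entries vanish, form $P_\nu(z)=\sum_{b=0}^{B-1}g(\nu+b)z^b$.
3. Choose $r$ primes $t$ of the construction and points $\zeta_t\in U_t$ with $f(\zeta_t)\ne0$.
4. For each $\nu$, find exponents $a_t$ with $\zeta_t^{a_t}P_\nu(\zeta_t)=f(\zeta_t)$ by trying all powers of $\zeta_t$. If they exist, compute $a$ as in line 5 of Algorithm 1, and list $z^aP_\nu$ as a candidate if it lies in $\mathcal F$.
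5. While two distinct candidates remain, choose a frequency $\omega$ at which their coefficients differ. For each of these two candidates $h$, compare $h^{[\omega,\sigma]}$ with $f^{[\omega,\sigma]}$ at one point of every $\mu_\sigma$-orbit of $Z_R$. Delete $h$ if some value differs.

**Output:** the remaining candidate.

---

**Theorem 3.4.** *For every $\varepsilon>0$ there is an explicit grid set of at most $(2+\varepsilon)B+\mathcal O_\varepsilon(\Lambda)$ points such that every $f\in\mathcal F$ is recovered deterministically from its exact values on this set in $\mathcal O_\varepsilon(B\log2B+\Lambda\log^2\Lambda)$ operations.*

*Proof.* If $B<2J^2A^RYr$, use Theorem 3.2. Otherwise use Algorithm 2, for which (6) gives $|Z_R|\le(2+\varepsilon)B$. Since $s\ge B$, line 1 returns $0$ exactly when $f=0$.

Let $f\neq0$, and let $a^*$ be its least frequency with a nonzero coefficient. Line 2 selects at most $s/(s-B)\le J+1$ indices. One of them is $\nu\equiv a^*\pmod s$, and for this index $f=z^{a^*}P_\nu$.

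The sets $U_t$ together contain at least $B+11B/J$ points, and $f$ vanishes at fewer than $B$ of them. By (5), line 3 can be carried out. The order of $\zeta_t$ is divisible by $t$, so the correct $\nu$ yields $a_t\equiv a^*\pmod t$. Thus $f$ is a candidate. By (F1), lines 1 to 4 cost $\mathcal O_\varepsilon(B\log2B+\Lambda)$ operations.

Line 5 never deletes $f$. The parts $h^{[\omega,\sigma]}$ of the two candidates are distinct elements of $\mathcal F$, so by Lemma 3.3 they differ somewhere on $Z_R$. Both are multiplied by $\xi^\omega$ under $z\mapsto\xi z$ for $\xi\in\mu_\sigma$. Hence they differ on a whole orbit, and at least one candidate is deleted.

In each round, (2) gives the required values of $f^{[\omega,\sigma]}$ in $\mathcal O(B)$ operations. The part of a candidate is a monomial times a polynomial of degree at most $B/\sigma$ in $z^\sigma$, and it is needed at $|Z_R|/\sigma$ points. By (4) and (F1) this costs $\mathcal O_\varepsilon(\Lambda\log^2\Lambda)$. There are at most $J$ rounds. □

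### 3.4 Lower Bounds

Let $m(B,N)$ be the least size of a grid set on which exact samples determine every $f\in\mathcal F$. The dimension count below is standard in blind sampling (cf. [15]), and the condition on the least common multiple was observed in [8].

**Theorem 3.5.** *We have $m(B,N)=\Theta(B+\Lambda)$. Moreover, for $N\ge2B$,*

$$m(B,N)\sim2B\quad\text{if }B/\Lambda\to\infty,\qquad m(B,N)\sim\Lambda\quad\text{if }B/\Lambda\to0.$$

*For $N\ge 2B$, the lower bound $2B$ holds for arbitrary fixed sample points.*

*Proof.* The upper bounds are Theorems 3.2 and 3.4. Suppose that the samples on $Z$ determine every $f\in\mathcal F$. Every function supported on the first $\min(2B,N)$ frequencies of $\Gamma$ is a difference of two elements of $\mathcal F$. Comparing dimensions gives $|Z|\ge\min(2B,N)$.

Now let $Z$ be a grid set, and let $\ell$ be the least common multiple of its grid lengths. The functions $z^{\omega_-}$ and $z^{\omega_-+\ell}$ agree on $Z$, so $\ell\ge N$. Write $\ell=q_1\cdots q_k$ with powers $q_i$ of distinct primes. Each $q_i$ divides a grid length, so the disjoint sets $\mu_{q_i}^*$ lie in $Z$. Thus $\sum_i(q_i-1)\le|Z|$, which also gives $k\le\sqrt{2|Z|}$. By (F3),

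$$\log^2N\le(1+o(1))\,|Z|\log|Z|\qquad(N\to\infty).$$

Either $|Z|>\log^2N$ or $\log|Z|\le2\log\log N$. In both cases $|Z|\ge(1-o(1))\Lambda$. □

## 4 Recovery from Noisy Data

We call $Z$ *$K$-stable* if some reconstruction map $y\mapsto\tilde f$ satisfies $\|f-\tilde f\|\le K\delta$ whenever $f\in\mathcal F$, $\delta\ge0$ and $|y-f|\le\delta$ on $Z$. In view of Lemma 3.1, we look for primes that satisfy (3) with a $\gamma$ independent of $f$.

### 4.1 Choice of the Primes

Let $Y\ge2$ be an integer, let $\mathcal Q$ be the set of primes in $(Y,2Y]$, and put

$$\mathcal X=\{j/q:\ q\in\mathcal Q,\ 1\le j<q\},\qquad|\mathcal X|\le2Y^2.$$

Write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. For $t\in\mathcal Q$ and $\alpha\in\mathcal X$, let $w_t(\alpha)=\langle t\alpha\rangle^{-1/5}$ if $t\alpha\notin\mathbb Z$, and $w_t(\alpha)=1$ otherwise. Note that $w_t\ge1$.

**Lemma 4.1.** *There is a constant $C_1$ with $\sum_{t\in\mathcal Q}w_t(\alpha)\le C_1|\mathcal Q|$ for all $\alpha\in\mathcal X$.*

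*Proof.* Let $\alpha=j/q$ and $\theta\ge1/q$, and put $E_\theta=\{t\in\mathcal Q:\langle t\alpha\rangle\le\theta\}$. A sum $n$ of two elements of $E_\theta$ lies in $(2Y,4Y]$ and satisfies $\langle n\alpha\rangle\le2\theta$. The latter condition allows at most $4\theta q+1\le10\theta Y$ residues modulo $q$, and each occurs at most twice in $(2Y,4Y]$. The Cauchy–Schwarz inequality, (F4) and (F2) give

$$|E_\theta|^4\le20\,\theta Y\sum_{n\le4Y}v(n)^2=\mathcal O(\theta|\mathcal Q|^4).$$

For $t\ne q$ we have $\langle t\alpha\rangle\ge1/q$. Grouping these primes by $2^{-i-1}<\langle t\alpha\rangle\le2^{-i}$, we obtain

$$\sum_{t\in\mathcal Q}w_t(\alpha)\le1+\mathcal O\Big(|\mathcal Q|\sum_{i\ge1}2^{i/5}\,2^{-i/4}\Big)=\mathcal O(|\mathcal Q|).\qquad\square$$

The next proof combines the method of conditional expectations with interpolation on a union of lattices (for the latter, cf. [6]).

**Lemma 4.2.** *There is a constant $C_2>1$ with the following property. Let $h=\lceil2B/Y\rceil$, let $r\in\mathbb N$, and assume $|\mathcal Q|\ge4(r+h)$. Then one can construct, deterministically and in $Y^{\mathcal O(1)}$ operations, a set $\mathcal P\subset\mathcal Q$ of at most $2(r+h)$ primes such that every $f\in\mathcal F$ satisfies (3) for at least $r$ primes of $\mathcal P$, with $\gamma=C_2^{-h}Y^{-11}$.*

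*Proof.* We take $\mathcal P$ to be the union of $\lceil r/h\rceil$ disjoint groups of $2h$ primes. Each group $\mathcal G$ is built from the empty set by repeatedly adding the unused prime that minimizes

$$\Psi(\mathcal G)=\sum_{\alpha\in\mathcal X}\prod_{t\in\mathcal G}w_t(\alpha).$$

At least half of $\mathcal Q$ is always unused. By Lemma 4.1 and averaging, each step multiplies $\Psi$ by at most $2C_1$. Since $w_t\ge1$, every subset $H$ of a completed group satisfies

$$\prod_{t\in H,\ t\alpha\notin\mathbb Z}\langle t\alpha\rangle^{-1}\le(2Y^2)^5(2C_1)^{10h}\qquad(\alpha\in\mathcal X). \tag{9}$$

We show that every such $H$ with $|H|=h$ contains a prime satisfying (3). Each group then contains more than $h$ such primes, which proves the lemma.

Write $f=z^\omega P$ with $\deg P<B$, and choose $z_0$ on the unit circle with $|P(z_0)|\ge\|f\|$. Put

$$D_n(z)=\frac1n\sum_{k=0}^{n-1}z^k,\qquad\text{so that}\qquad|D_n(z)|\le\min\Big(1,\frac2{n|z-1|}\Big)\quad\text{for }|z|=1. \tag{10}$$

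Take $n=\lfloor Y/2\rfloor+1$. The polynomial $P(z)D_n(z/z_0)^h$ has degree less than $hY$, and the set $V=\bigcup_{t\in H}\mu_t^*$ has between $hY$ and $2hY$ points. Lagrange interpolation on $V$ gives

$$P(z_0)=\sum_{\zeta\in V}P(\zeta)\,D_n(\zeta/z_0)^h\,L_\zeta(z_0). \tag{11}$$

With $\Phi_t(z)=(z^t-1)/(z-1)$, the basis polynomial for $\zeta=e^{2\pi i\alpha}\in\mu_q^*$ is

$$L_\zeta(z)=\frac{z^q-1}{q\,\zeta^{q-1}}\Big(\frac1{z-\zeta}-\frac1{z-1}\Big)\prod_{t\in H\setminus\{q\}}\frac{\Phi_t(z)(\zeta-1)}{\zeta^t-1}.$$

On the unit circle, the expression in front of the product has modulus at most $2$. For the remaining factors, $|\zeta^t-1|\ge4\langle t\alpha\rangle$ and

$$|\Phi_t(z_0)|\,|\zeta-1|\le|\Phi_t(z_0)|\big(|z_0-1|+|\zeta-z_0|\big)\le2+2Y|\zeta-z_0|.$$

By (10), the last quantity times $|D_n(\zeta/z_0)|$ is at most $10$. Hence

$$|D_n(\zeta/z_0)^hL_\zeta(z_0)|\le2\Big(\frac52\Big)^{h-1}\prod_{t\in H\setminus\{q\}}\langle t\alpha\rangle^{-1}.$$

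Inserting this and (9) into (11) yields $\|f\|\le C_2^hY^{11}\max_V|f|$ for a suitable constant $C_2$. □

### 4.2 Matching Sample Bounds

The lower bound below uses a function concentrated near one point, as does the lower bound for nonadaptive sampling in [7].

**Theorem 4.3.** *There is an absolute constant $C_0\ge1$ such that the following holds. Let $K\ge(B\log N)^{C_0}$ and*

$$m_K=B+\Lambda+\frac{B\log N}{\log(2B)\,\log K}.$$

*(a) From $B$, $N$ and $K$ one can compute $\mathcal P$ and $r$ deterministically in $(B\log N)^{\mathcal O(1)}$ operations, such that Algorithm 1 uses $\mathcal O(m_K)$ samples and $\mathcal O(B\log2B+m_K)$ operations. For all $f\in\mathcal F$ and all data with $|y-f|\le\delta$, its output satisfies $\|f-\tilde f\|\le K\delta$. If $\|f\|>K\delta$, then $\|f-\tilde f\|\le2\delta$.*

*(b) If $N\ge3B$, every $K$-stable grid set has $\Omega(m_K)$ points.*

*Proof.* (a) With a large constant $C_3\ge4\log C_2$, put

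$$Y=\Big\lceil C_3\Big(\frac B{\log K}+\log N+\sqrt{B\log2B}\Big)\Big\rceil,\qquad h=\Big\lceil\frac{2B}Y\Big\rceil,\qquad r=\Big\lceil\frac{\log2N}{\log Y}\Big\rceil.$$

By increasing $C_3$ we make $Y/\log N$ and $Y^2/(B\log Y)$ as large as we wish, uniformly in $B$, $N$ and $K$. Then (F2) gives $|\mathcal Q|\ge4(r+h)$. Take $\mathcal P$ from Lemma 4.2. Any $r$ of its primes have product at least $2N$.

We have $Y=\mathcal O(B+\log N)$ and $h\le1+2(\log K)/C_3$, so $C_2^h\le C_2\sqrt K$. If $C_0$ is large enough, the constant in Lemma 3.1 therefore satisfies

$$11T\sqrt B/\gamma\le22\,C_2\sqrt B\,Y^{12}\sqrt K\le K.$$

Both error bounds follow. Furthermore,

$$|Z|\le2B+\sum_{t\in\mathcal P}t\le2B+4Y(r+h)=\mathcal O\Big(B+Y+\frac{Y\log N}{\log Y}\Big).$$

Since $\log Y\ge\log\log N$ and $\log Y\ge\frac12\log2B$, the three summands of $Y$ contribute

$$\mathcal O\Big(\frac{B\log N}{\log(2B)\log K}\Big),\qquad\mathcal O(\Lambda),\qquad\mathcal O\big(\sqrt{B\Lambda}\big)$$

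to $Y\log N/\log Y$. The total is $\mathcal O(m_K)$, and the runtime follows from Lemma 3.1.

(b) Let $Z$ be a $K$-stable grid set. Taking $\delta=0$, Theorem 3.5 gives $|Z|=\Omega(B+\Lambda)$. Put

$$h=\lceil\log_2(4K\sqrt B)\rceil=\mathcal O(\log K),\qquad n=\lceil B/h\rceil.$$

If $n<3$, the third term of $m_K$ is $\mathcal O(\log N)=\mathcal O(\Lambda)$ and we are done. So let $n\ge3$.

The polynomial $P=D_n^h$ has degree less than $B$, and $P(1)=1$ implies $\|P\|\ge B^{-1/2}$. If $\zeta\in\mu_M^*$ with $M\le n$, then $|\zeta-1|\ge4/n$, and (10) gives $|P(\zeta)|\le2^{-h}$.

Let $\ell$ be the least common multiple of the grid lengths of $Z$ that exceed $n$, with $\ell=1$ if there are none. Suppose that $\ell\le N-B$. As $N\ge3B$, some multiple $d$ of $\ell$ lies in $[B,N-B]$. Then

$$f_1=z^{\omega_-}P\qquad\text{and}\qquad f_2=z^{\omega_-+d}P$$

belong to $\mathcal F$ and have disjoint frequency supports. They agree at $z=1$ and on all grids of $Z$ longer than $n$. On the rest of $Z$ they differ by at most $\delta=2^{1-h}$. The data $f_1|_Z$ are thus admissible for both functions, and stability gives

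$$\sqrt2\,\|P\|=\|f_1-f_2\|\le2K\delta\le B^{-1/2},$$

a contradiction. Hence $\ell>N-B\ge2N/3$.

Now run through the grid lengths $M>n$, and retain $M$ if it does not divide the least common multiple of those retained earlier. The retained lengths have least common multiple $\ell$. A retained grid $\mu_M$ meets the earlier retained grids inside a proper subgroup of $\mu_M$, so it contributes at least $M/2$ new points. Since $x/\log x$ increases for $x\ge3$,

$$|Z|\ge\frac12\sum_{M\text{ retained}}M\ge\frac n{2\log n}\sum_{M\text{ retained}}\log M\ge\frac{n\log(2N/3)}{2\log n}=\Omega\Big(\frac{B\log N}{\log(2B)\log K}\Big).\qquad\square$$

## 5 Conclusion

On fixed equispaced grids through the origin, a function with short frequency support is determined by $\Theta(B+\Lambda)$ exact samples and can be computed from them in $\mathcal O(B\log B+\Lambda)$ operations. For $N\ge3B$ and $K\ge(B\log N)^{C_0}$, Theorem 4.3 gives the additional cost of stability up to a constant factor.

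Our optimality statements concern the number of samples. The term $B\log B$ in the runtime of Algorithm 1 comes from one DFT and one polynomial division, and we do not claim that it is optimal; see [17] for faster DFTs in exact arithmetic. We have not analyzed rounding errors, nor Algorithm 2 under noise. The leading constant of $m(B,N)$ for $B=\Theta(\Lambda)$ remains open, as does the optimal number of grid samples for $K<(B\log N)^{C_0}$.

## References

[1] F. Beukers and C. J. Smyth. Cyclotomic points on curves. *Number Theory for the Millennium I*, pages 67–85. A K Peters, 2002.

[2] S. Bittens. Sparse FFT for functions with short frequency support. *Dolomites Res. Notes Approx.*, 10:43–55, 2017.

[3] S. Bittens, R. Zhang and M. A. Iwen. A deterministic sparse FFT for functions with structured Fourier sparsity. *Adv. Comput. Math.*, 45:519–561, 2019.

[4] L. I. Bluestein. A linear filtering approach to the computation of discrete Fourier transform. *IEEE Trans. Audio Electroacoust.*, 18(4):451–455, 1970.

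[5] R. J. Bradford and J. H. Davenport. Effective tests for cyclotomic polynomials. *Proc. ISSAC 1988*, pages 244–251. Springer, 1989.

[6] S. D. Casey and D. F. Walnut. Systems of convolution equations, deconvolution, Shannon sampling, and the wavelet and Gabor transforms. *SIAM Rev.*, 36(4):537–577, 1994.

[7] V. Cevher, M. Kapralov, J. Scarlett and A. Zandieh. An adaptive sublinear-time block sparse Fourier transform. *Proc. 49th STOC*, 2017. arXiv:1702.01286.

[8] M. Fleyer, A. Rosenthal, A. Linden and M. Horowitz. Multirate synchronous sampling of sparse multiband signals. arXiv:0806.0579, 2008.

[9] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*, 3rd edition. Cambridge University Press, 2013.

[10] H. Hassanieh, P. Indyk, D. Katabi and E. Price. Nearly optimal sparse Fourier transform. *Proc. 44th STOC*, pages 563–578, 2012.

[11] M. A. Iwen. Combinatorial sublinear-time Fourier algorithms. *Found. Comput. Math.*, 10(3):303–338, 2010.

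[12] E. Landau. Über die Maximalordnung der Permutationen gegebenen Grades. *Arch. Math. Phys. (3)*, 5:92–103, 1903.

[13] D. Lawlor, Y. Wang and A. Christlieb. Adaptive sub-linear time Fourier algorithms. *Adv. Adapt. Data Anal.*, 5(1), 2013. arXiv:1207.6368.

[14] J. L. Massey. Shift-register synthesis and BCH decoding. *IEEE Trans. Inform. Theory*, 15(1):122–127, 1969.

[15] M. Mishali and Y. C. Eldar. Blind multiband signal reconstruction: compressed sensing for analog signals. *IEEE Trans. Signal Process.*, 57(3):993–1009, 2009.

[16] M. B. Nathanson. *Additive Number Theory: The Classical Bases*. Springer, 1996.

[17] OpenAI. An explicit power saving for the exact discrete Fourier transform. Preprint, github.com/openai/math, 2026.

[18] G. Plonka and K. Wannenwetsch. A deterministic sparse FFT algorithm for vectors with small support. *Numer. Algorithms*, 71(4):889–905, 2016.
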